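# The Optimal Dimension-Free Convergence Rate of Distributed Economic Dispatch on Every Radial Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much communication a given network needs to solve the economic dispatch problem. The costs are strongly convex and are accessed through local first-order or proximal oracles. At least one generator is smooth and unconstrained, and the others may have arbitrary closed convex capacity sets. The network and the curvature bounds are known, and the worst case is taken over the costs and the dimension of the output vector. For every tree, we find the exact optimal linear rate among all protocols, including randomized and event-triggered ones with unlimited messages. For $N$ generators in a common cost class with condition number $\kappa$, the rate is $e^{-\gamma}$, where $\min_o\frac1N\sum_i\sinh^2(\gamma\,\mathrm{dist}(i,o))=\frac1{\kappa-1}$ and $o$ ranges over the points of the tree. It is attained by an algorithm in which each node broadcasts one vector every second round. Thus, for large $\kappa$, the number of rounds is governed by a root-mean-square distance, which can be polynomially smaller than the diameter and the spectral quantities in known bounds. For an arbitrary connected network and $\kappa\ge2$, a related formula gives the optimal exponent within a factor $O(\sqrt{\log N})$. Finally, on trees with a common cost class, one periodic protocol is within absolute constant factors of optimal in both the rounds and the broadcasts of the busiest node per digit of accuracy.**

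***Index Terms*—Economic dispatch, distributed optimization, optimal convergence rate, communication complexity, event-triggered communication, radial network.**

## I. Introduction

A power system with many small generators has to divide its load among units whose costs are private. This task is the economic dispatch problem (EDP). Distributed algorithms solve it by letting neighbouring units exchange estimates of a common price. Local computation is usually cheap compared with communication, so the main measure of such an algorithm is the communication it needs to reach a given accuracy.

### A. Motivations

Dong, Mao, Perc, Du and Tang [1] separate this cost into three factors: how many iterations are run, how often a node broadcasts, and how large each broadcast is. They propose a primal-dual method that transmits one variable instead of two and uses a dynamic trigger of the kind introduced in [2]. They support its advantage over earlier methods by simulation.

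This leaves open how much room for improvement remains. An operator has one particular network and one particular collection of generators, and would like to know the following.

- What is the best linear rate on this network?
- Is speed lost by transmitting only one variable?
- How many broadcasts could the best possible trigger save?

### B. Literature Review

First, consider the number of iterations. Linear convergence with fixed step sizes is obtained in [3], [4]. Arjevani and Shamir [5] prove that order $\sqrt\kappa$ rounds per digit of accuracy are necessary under a span assumption, where $\kappa$ is the local condition number. Scaman *et al.* [6] show that $O(D\sqrt\kappa)$ and $O(\sqrt{\chi\kappa})$ rounds per digit suffice. Here $D$ is the diameter and $\chi$ is the condition number of the gossip matrix.

The lower bounds in [6] do not settle the question for a given network and given local cost classes. The diameter bound holds on every graph, but it restricts only the condition number of the total cost. The spectral bound is proved on line graphs, and [6] remarks that the spectral gap need not be the right parameter in general. Later bounds for time-varying networks [7] and coupled constraints [8] also take the worst graph with a given $\chi$.

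Sharper rates are available for restricted classes of algorithms. These include the semidefinite analysis in [9], the frequency-domain limits in [10], and the exact rates of two gradient tracking methods in [11]. To our knowledge, the optimal rate over all algorithms has not been determined even for paths of arbitrary length.

Second, consider the size and frequency of broadcasts. Gradient tracking [4] sends two vectors per iteration, whereas [1], [3], [9] send one. For dynamic triggers, the comparison in [2] concerns the next event from a common state. Such results do not compare the total communication with the best that any protocol could achieve.

### C. Statement of Contributions

The results below concern strongly convex costs, with at least one smooth unconstrained generator. Rates are required to hold uniformly in the dimension $m$ of the output, as is natural in multi-period dispatch. The lower bounds use large $m$ and make no claim about $m=1$.

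- For every tree, with a possibly different cost class at each node, we give the exact optimal linear rate (Theorem 2). The lower bound allows arbitrary messages, triggers and randomization, and any finite, dimension-independent number of local oracle calls. The matching algorithm stores two vectors and broadcasts one. Hence longer messages cannot improve the rate on a tree.
- For every connected network, we determine the optimal exponent within a factor $50\sqrt{\ln N}$, again with one vector per broadcast (Theorem 3). This needs a condition that reads $\kappa\ge2$ for a common cost class. In contrast, the bound $\min\{D,\sqrt\chi\}\sqrt\kappa$ can be too large by a factor of order $N^{1/3}$.
- For trees with a common cost class, one periodic protocol is optimal up to absolute constants in rounds and in the broadcasts of the busiest node (Theorem 4). No trigger can improve either worst-case count by more than a constant factor.

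Several tools come from earlier work. The hard instance extends the chain constructions of [5], [6], [12] by running two chains in opposite directions and coupling them at every node. It is hidden by the random rotation and dead-zone method of [13]. Moving strong convexity between nodes is proposed in [6] in order to equalize it; here it is allocated according to distance. The energy argument follows the ideas of wave digital filters [14] and frequency-domain synthesis [10], and the second algorithm is a delayed Peaceman–Rachford iteration [15], [16]. Graph matrices with one negative eigenvalue are studied in [17], and the duality between edge weights and embeddings in [18], [19].

### D. Paper Organization

Section II describes the network and the problem. Section III defines the class of protocols and presents two algorithms. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. All proofs are in the appendices.

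## II. Preliminaries

### A. Notations

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $F^*$ is the convex conjugate of $F$. For an exponent $\gamma>0$ we write $\rho=e^{-\gamma}$. The symbols $c$ and $C$ without subscripts denote positive constants. They may depend on the network, the curvature bounds and the algorithm parameters. They never depend on the dimension, the particular costs, or the number of rounds or broadcasts.

We use the following identity, which is checked by expanding both sides in $\cosh\gamma$:

$$
\begin{aligned}
&\sinh^2u+\sinh^2u'-2\cosh\gamma\,\sinh u\,\sinh u'-\sinh^2\gamma\\
&\qquad=\big(\cosh(u-u')-\cosh\gamma\big)\big(\cosh(u+u')+\cosh\gamma\big).
\end{aligned}\tag{1}
$$

### B. Communication Topology

*Assumption 1:* The network $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed, connected, undirected graph with $N\ge2$ nodes.

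Communication is synchronous. A message broadcast at time $n\ge0$ reaches all neighbours at time $n+1$. Every edge has length one. A *point* of a tree is a node or an interior point of an edge. A function $f$ on $\mathcal V$ is *1-Lipschitz* if $|f_i-f_j|\le1$ on every edge.

### C. Problem Formulation

Node $i$ has a private cost $F_i$ and a private demand $d_i\in\mathbb R^m$. The EDP is

$$
\min_{x_1,\dots,x_N\in\mathbb R^m}\ \sum_iF_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i.\tag{2}
$$

*Assumption 2:* There are known constants $0<\mu_i<l_i\le\infty$ such that $F_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu_i$-strongly convex. If $l_i<\infty$, then $F_i$ is finite and has an $l_i$-Lipschitz gradient on $\mathbb R^m$.

The case $l_i=\infty$ permits nonsmooth costs and any nonempty closed convex capacity set, included in $F_i$ as an indicator function.

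*Assumption 3:* At least one $l_i$ is finite.

Define

$$
a_i=\frac1{l_i},\qquad b_i=\frac1{\mu_i}-\frac1{l_i}>0,\qquad A=\sum_ia_i>0,\qquad B=\sum_ib_i.
$$

The generators have a *common cost class* if $\mu_i=\mu$ and $l_i=l$ for all $i$. In that case $\kappa=l/\mu$ and $A/B=1/(\kappa-1)$.

## III. Algorithm Design

### A. Problem Reformulation

As in [1], we pass to the dual problem. Let

$$
H_i(\lambda)=\langle\lambda,d_i\rangle+F_i^*(-\lambda),\qquad x_i(\lambda)=\arg\min_x\{F_i(x)+\langle\lambda,x\rangle\}.
$$

Then $\nabla H_i(\lambda)=d_i-x_i(\lambda)$. By the duality between strong convexity and smoothness [20, Ch. 18], Assumption 2 holds exactly when $H_i-\frac{a_i}2\|\cdot\|^2$ is convex with a $b_i$-Lipschitz gradient. By the Baillon–Haddad theorem [20, Ch. 18], the map

$$
q_i(\lambda)=\lambda-\frac2{b_i}\big(\nabla H_i(\lambda)-a_i\lambda\big)\tag{3}
$$

is therefore nonexpansive.

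The sum $\sum_iH_i$ is $A$-strongly convex. Its minimizer $\lambda^*$ is characterized by

$$
\sum_ib_iq_i(\lambda^*)=(B+2A)\lambda^*,\tag{4}
$$

and $x_i^*=x_i(\lambda^*)$ solves (2).

*Remark 1:* A bounded capacity set makes $H_i$ grow at most linearly. The strong convexity of the local duals used in [1, Lemma 1] is then unavailable. This is why a constrained generator is assigned $a_i=0$, and only the total curvature $A$ is assumed positive.

**Local oracle.** Node $i$ may choose $\alpha\in(-1,1)$ and $z\in\mathbb R^m$. It receives the solution $\lambda$ of

$$
\lambda+\alpha q_i(\lambda)=z,\tag{5}
$$

together with $H_i(\lambda)$ and $\nabla H_i(\lambda)$. The solution exists and is unique by the contraction principle. The choice $\alpha=0$ is the local minimization used in [1]. Suitable negative values give the proximal maps of $F_i$ and $H_i$, and also $\nabla F_i$ when $l_i<\infty$.

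**Protocols.** All nodes know $\mathcal G$, $m$ and the constants $\mu_i,l_i$, and they share random bits. Node $i$ also knows $d_i$. At each time, a node makes at most $Q$ oracle calls and performs arbitrary measurable computations. It then either stays silent or broadcasts an arbitrary message. The protocol may choose any finite $Q$ that does not depend on $m$.

At time $k$, node $i$ outputs estimates $\hat\lambda_i$ and $\hat x_i$. Their *relative error* is

$$
\frac1R\max_i\big(\|\hat\lambda_i-\lambda^*\|+\|\hat x_i-x_i^*\|\big),\qquad R=\|\lambda^*\|+\sum_i\|x_i^*-d_i\|.
$$

Let $E(k)$ be the infimum, over protocols, of the worst expected relative error over all dimensions and all instances with $R>0$.

### B. Algorithm With One Vector per Broadcast

The first algorithm runs on a bipartite graph with sides $\mathcal V_0$ and $\mathcal V_1$. Its vertices are the generators and possibly some *relays*. A relay has no cost or demand, and we set $b_i=0$ for it. A tree is used as it stands. Relays are needed only for general networks.

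For edge weights $w_{ij}\ge0$, put $W_i=\sum_jw_{ij}$. Define a symmetric matrix $M$ by

$$
z^\top Mz=\sum_{\{i,j\}}w_{ij}\big(z_i^2+z_j^2-2\cosh\gamma\;z_iz_j\big)-\sinh\gamma\sum_ib_iz_i^2,\tag{6}
$$

where the first sum counts each edge once.

*Definition 1:* The weights are *$\gamma$-admissible* if $\sinh\gamma\sum_{\{i,j\}}w_{ij}=A$ and $M$ has at most one negative eigenvalue, counted with multiplicity.

Relays with $W_i=0$ are discarded. Set

$$
c_i=\frac{W_i-b_i\sinh\gamma}{\cosh\gamma},\qquad\alpha_i=\rho^2\,\frac{c_i-b_i}{c_i+b_i}.
$$

---

**Algorithm 1:** for each vertex $i$.

**Step 1: Initialization.** Set $y_i=s_i=0$.

**Step 2: Computation and communication.** At time $k=0,1,\dots$, the vertices in $\mathcal V_{k\bmod2}$ are active. An active generator solves

$$
\lambda_i+\alpha_iq_i(\lambda_i)=\alpha_is_i+\frac{2\rho}{c_i+b_i}\Big(\sum_jw_{ij}y_j-\rho c_iy_i\Big).\tag{7}
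$$

It then updates, in this order,

$$
v_i=\rho^2\big(q_i(\lambda_i)-s_i\big),\qquad y_i\leftarrow\rho^2y_i+\lambda_i+v_i,\qquad s_i\leftarrow\rho^4s_i+(1-\rho^4)q_i(\lambda_i).
$$

An active relay updates $y_i\leftarrow\frac{2\rho}{c_i}\sum_jw_{ij}y_j-\rho^2y_i$. Every active vertex broadcasts $y_i$.

**Step 3: Output.** A generator outputs its latest $\lambda_i$ and $x_i(\lambda_i)$.

---

*Remark 2:* As in [1], the recursion carries two vectors and transmits one. The weights are computed in advance from the network and the curvature bounds.

### C. Algorithm With Infrequent Broadcasts

Let $\mathcal G$ be a tree, let $o$ be a node, and let $P\ge2$ be an even integer. Put $\delta_i=\mathrm{dist}(i,o)$ and $n_i=\lfloor2\delta_i/P\rfloor+1$. Define $\beta>0$ by

$$
\sum_ib_i\sinh^2(\beta n_i/2)=A.\tag{8}
$$

Set

$$
p_i=\frac{b_i}2\sinh(\beta n_i),\qquad g_i(\lambda)=\nabla H_i(\lambda)+\big(b_i\sinh^2(\beta n_i/2)-a_i\big)\lambda.
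$$

Then $\sum_ig_i=\sum_i\nabla H_i$. The problem is unchanged, but distant nodes have been given more of the curvature. Let $\mathcal R_i$ be the map that sends $\lambda+g_i(\lambda)/p_i$ to $\lambda-g_i(\lambda)/p_i$.

---

**Algorithm 2.**

**Step 1: Initialization.** Set $z_i^j=0$ for $0\le j<n_i$.

**Step 2: Computation and communication.** For $j=0,1,\dots$, compute

$$
\pi^j=\frac{\sum_ip_iz_i^j}{\sum_ip_i},\qquad z_i^{j+n_i}=\mathcal R_i(2\pi^j-z_i^j).\tag{9}
$$

Node $i\ne o$ broadcasts the sum of $p_lz_l^j$ over its subtree at time $jP-\delta_i-1$, if this time is nonnegative. Node $o$ forms $\pi^j$ at time $jP$. Each node $i$ broadcasts $\pi^j$ at time $jP+\delta_i$.

**Step 3: Output.** Node $i$ outputs the latest price $\pi$ it has received (initially $0$) and $x_i(\pi)$.

---

## IV. Main Results

### A. Convergence Analysis

*Theorem 1:* Suppose that Assumptions 1–3 hold and the weights are $\gamma$-admissible. Then Algorithm 1 is well defined, and its relative error at time $k\ge1$ is at most $Ce^{-\gamma k}$.

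*Proof:* See Appendix A. ∎

### B. Optimal Rate on Radial Networks

For a tree, define $\gamma_*$ by

$$
\min_o\ \sum_ib_i\sinh^2\big(\gamma_*\,\mathrm{dist}(i,o)\big)=A,\tag{10}
$$

where $o$ ranges over all points of the tree. The left side increases continuously and strictly from $0$ to $\infty$, so $\gamma_*$ exists and is unique.

*Theorem 2:* Suppose that Assumptions 1–3 hold and $\mathcal G$ is a tree. Then

$$
c\,e^{-\gamma_*k}\le E(k)\le C\,e^{-\gamma_*k}\qquad\text{for all }k\ge1.
$$

The upper bound is attained by Algorithm 1 with $\gamma=\gamma_*$ and

$$
w_{ij}=\frac{\sum_{l\in T_{ij}}b_l\sinh(2\gamma_*\delta_l)}{2\cosh(\gamma_*\delta_i)\cosh(\gamma_*\delta_j)}.\tag{11}
$$

Here $o$ is a minimizer in (10), $\delta_l=\mathrm{dist}(l,o)$, and $T_{ij}$ is the side of the edge $\{i,j\}$ that does not contain $o$. If $o$ is interior to that edge, either side may be used.

*Proof:* See Appendix B. ∎

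*Remark 3:* The lower bound holds separately for the price error and for the dispatch error. Also, $\gamma_*\to0$ as $A\to0$ with the $\mu_i$ fixed. Some condition like Assumption 3 is therefore necessary for a dimension-free linear rate, in agreement with the negative result in [21].

### C. General Networks

For a connected graph, define $\gamma_{\mathcal G}$ by

$$
\max_{f\ \text{1-Lipschitz}}\ \min_{t\in\mathbb R}\ \sum_ib_i\sinh^2\big(\gamma_{\mathcal G}(f_i-t)\big)=A.\tag{12}
$$

As with (10), the solution exists and is unique.

*Theorem 3:* Suppose that Assumptions 1–3 hold. Then $E(k)\ge c\,e^{-\gamma_{\mathcal G}k}$. If also $A\le B$, then

$$
E(k)\le C\exp\Big(-\frac{\gamma_{\mathcal G}\,k}{50\sqrt{\ln N}}\Big),
$$

and this bound is attained with one vector per node and round.

*Proof:* See Appendix C. ∎

*Remark 4:* For a common cost class and $\kappa\to\infty$, (12) gives $1/\gamma_{\mathcal G}\sim\sqrt{\kappa\,s(\mathcal G)}$. Here $s(\mathcal G)$ is the largest variance of a 1-Lipschitz function, known as the spread constant [22]. Up to the factor in Theorem 3, the cost of dispatch is thus determined by concentration of measure on the network.

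### D. Limits of Event-Triggered Schemes

Put $\gamma_0=\operatorname{arsinh}\sqrt{A/B}$. For a common cost class, $\gamma_0=\operatorname{artanh}(1/\sqrt\kappa)$.

*Theorem 4:* Suppose that Assumptions 1–3 hold and $\mathcal G$ is a tree.

1. Root Algorithm 2 at a node nearest to a minimizer in (10). Each node broadcasts at most twice in any $P$ consecutive rounds, one vector each time. The relative error at time $k$ is at most $Ce^{-\gamma_Pk}$, where
$$
\frac1{\gamma_P}=\frac1{\gamma_*}+\frac{P+1}{2\gamma_0}.
$$
2. Suppose that the generators have a common cost class. Any protocol in which every node broadcasts at most $K$ times has worst expected relative error at least $c\,e^{-5\gamma_0K}$, whatever finite number of rounds it uses.

*Proof:* See Appendix D. ∎

*Remark 5:* Consider a common cost class. At most one node is at distance less than $1/2$ from a given point. Hence (10) gives $\sinh(\gamma_*/2)\le\sqrt2\sinh\gamma_0$, and so $\gamma_*\le3\gamma_0$. Let $P$ be the smallest even integer that is at least $2\gamma_0/\gamma_*$. Then $1/\gamma_P\le6.5/\gamma_*$ and $2/(P\gamma_P)\le2.5/\gamma_0$. Table I lists the resulting coefficients of $\ln(1/\epsilon)$ for accuracy $\epsilon\to0$.

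**TABLE I. Communication on a tree with a common cost class**

| | Rounds | Broadcasts of the busiest node | Vectors per broadcast |
|---|---|---|---|
| Lower bound, any protocol | $1/\gamma_*$ | $0.2/\gamma_0$ | unrestricted |
| Algorithm 1 | $1/\gamma_*$ | $0.5/\gamma_*$ | 1 |
| Algorithm 2 | $\le6.5/\gamma_*$ | $\le2.5/\gamma_0$ | 1 |

## V. Examples

### A. A Single Feeder

For a path with a common cost class, the minimizer in (10) is the midpoint. Summing the geometric series gives

$$
\frac{\sinh(N\gamma_*)}{N\sinh\gamma_*}=\frac{\kappa+1}{\kappa-1}.
$$

For $N=2$ this is the classical factor $e^{-\gamma_*}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed $N$ and $\kappa\to\infty$, it gives $1/\gamma_*\sim\sqrt{\kappa(N^2-1)/12}$.

### B. A Substation With One Long Feeder

For any tree, let $\delta_{\rm rms}^2=\min_o\frac1N\sum_i\mathrm{dist}(i,o)^2$. We have $\sinh u\ge u$ for $u\ge0$ and $\sinh u\le1.2u$ on $[0,1]$. For a common cost class, (10) therefore gives

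$$
\delta_{\rm rms}\sqrt{\kappa-1}\ \le\ \frac1{\gamma_*}\ \le\ \max\big\{D,\ 1.2\,\delta_{\rm rms}\sqrt{\kappa-1}\big\}.
$$

Now attach a path of $\lfloor N^{1/3}\rfloor$ nodes to a hub, and make all remaining nodes leaves of that hub. Then $\delta_{\rm rms}=\Theta(1)$. For $\kappa\ge N^{2/3}$, the optimal cost is $\Theta(\sqrt\kappa)$ rounds per digit.

On this tree, $D\ge N^{1/3}$. Moreover, every weighted Laplacian has $\chi=\Omega(N)$. Indeed, if $w$ is the smallest weight on a leaf of the hub, the largest eigenvalue is $\Omega(Nw)$ and the second smallest is at most $2w$. Algorithm 1 thus improves on both guarantees of [6] by a factor of order at least $N^{1/3}$.

## VI. Conclusion

Under Assumptions 1–3, equation (10) gives the optimal dimension-free rate of economic dispatch on every radial network, and one transmitted vector is enough to attain it. For a common cost class, a periodic schedule is also within constant factors of every event-triggered scheme in the worst case. On networks with cycles, (12) gives the exponent within $O(\sqrt{\log N})$ when $A\le B$. The exact rate on such networks remains open.

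## Appendix A
## Proof of Theorem 1

**Well-posedness.** Suppose a generator $i$ had $W_i=0$. The indicator of $i$ and the indicator of all other vertices would be $M$-orthogonal, and (6) would be negative on both. This contradicts admissibility.

Hence $W_i>0$ and $c_i>-b_i\tanh\gamma$. It follows that $c_i+b_i>0$ and $-1<\alpha_i<\rho^2$. Thus (7) is one oracle call. For relays, $c_i>0$.

**Linear trajectories.** Write $y_i^-,s_i^-$ for the values before an update, and abbreviate $q_i(\lambda_i)$ to $q_i$. An active generator satisfies

$$
c_i(y_i+\rho^2y_i^-)-2\rho\sum_jw_{ij}y_j=b_i(v_i-\lambda_i),\tag{13}
$$

$$
y_i-\rho^2y_i^-=v_i+\lambda_i,\qquad v_i=\rho^2(q_i-s_i^-),\qquad s_i=\rho^4s_i^-+(1-\rho^4)q_i.\tag{14}
$$

Given (14), equation (13) is equivalent to (7). An active relay satisfies (13) with $b_i=0$.

Call any solution of these equations, with the $q_i$ treated as free variables, a *linear trajectory*. The initial state is indexed by $k=-1$, at which time $\mathcal V_1$ counts as active. The definition of $c_i$ gives

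$$
c_i(1+\rho^2)-2\rho W_i=-b_i(1-\rho^2).
$$

This identity shows that the following are linear trajectories.

- $X^*$: $\lambda_i=\lambda^*$, $q_i=s_i=q_i(\lambda^*)$, $v_i=0$ and $y_i=\lambda^*/(1-\rho^2)$.
- $X'$, which is scalar: $\lambda_i=q_i=0$, and an update at time $k$ produces $y_i=\rho^{2k}$ and $s_i=(1-\rho^2)\rho^{2k}$. The same formulas at times $-2$ and $-1$ give its initial state.

**Energy identity.** Let $\sigma_i=1$ if $i$ is active at time $k$, and $\sigma_i=\rho$ otherwise. For the state after that update, define

$$
V_k=\sum_i\sigma_i^2\Big(c_i\|y_i\|^2+\frac{b_i\|s_i\|^2}{1-\rho^4}\Big)-2\rho\sum_{\{i,j\}}w_{ij}\langle y_i,y_j\rangle.
$$

Take the inner product of (13) with $y_i-\rho^2y_i^-$ and sum over the active vertices. This shows that the $y$-terms of $V_k-\rho^2V_{k-1}$ equal $\sum_{\rm active}b_i(\|v_i\|^2-\|\lambda_i\|^2)$. From (14),

$$
\frac{\|s_i\|^2-\rho^4\|s_i^-\|^2}{1-\rho^4}=\|q_i\|^2-\|v_i\|^2.
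$$

Every linear trajectory therefore satisfies

$$
V_k=\rho^2V_{k-1}+\sum_{\rm active}b_i\big(\|q_i\|^2-\|\lambda_i\|^2\big).\tag{15}
$$

**Nonnegativity.** We argue in each coordinate of $\mathbb R^m$ separately, and write $V_k(\cdot,\cdot)$ for the associated bilinear form. Polarizing (15) gives, for every linear trajectory $X$,

$$
V_k(X,X')=\rho^2V_{k-1}(X,X').\tag{16}
$$

Let $\bar w=\sum_{\{i,j\}}w_{ij}=A/\sinh\gamma$. Then $\sum_ic_i-2\bar w\cosh\gamma=-(B+2A)\tanh\gamma$. Hence, by (4),

$$
\rho^{-2k}V_k(X^*,X')=\frac{\big(\sum_ic_i-2\bar w\cosh\gamma\big)\lambda^*}{1-\rho^2}+\frac{\sum_ib_iq_i(\lambda^*)}{1+\rho^2}=0.
$$

Let $\tilde X$ be the trajectory of the algorithm minus $X^*$. The algorithm starts from zero, so (16) gives $V_k(\tilde X,X')=0$ for all $k$.

The form $V_k$ is congruent to the direct sum of $M/\cosh\gamma$ and a positive diagonal matrix. It therefore has at most one negative eigenvalue. By (15), $V_{k+2}(X')=\rho^4V_k(X')$, while the formula for $X'$ gives $V_{k+2}(X')=\rho^8V_k(X')$. Thus $V_k(X')=0$. Also, $V_k(\cdot,X')$ is not identically zero, because the $s$-components of $X'$ are nonzero.

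We claim that

$$
V_k(Z,X')=0\quad\Longrightarrow\quad V_k(Z)\ge0.\tag{17}
$$

Suppose instead that $V_k(Z)<0$. Then $V_k$ is positive semidefinite on the $V_k$-orthogonal complement of $Z$. The null vector $X'$ lies in that complement, so it is orthogonal to all of it. It is also orthogonal to $Z$. Hence $V_k(\cdot,X')\equiv0$, a contradiction.

**Convergence.** Nonexpansiveness gives $\|\tilde q_i\|\le\|\tilde\lambda_i\|$. By (15),

$$
V_{k-1}(\tilde X)\le\rho^{2k}V_{-1}(\tilde X)\le C\rho^{2k}R^2.
$$

For a generator active at time $k$, let $\omega_i=\tilde\lambda_i+\alpha_i\tilde q_i$. Equation (7) constrains the pair $(\tilde\lambda_i,\tilde q_i)$ only through $\omega_i$. We may therefore replace the pair at time $k$ by $(\omega_i,-\alpha_i\omega_i)/(1-\alpha_i^2)$ and still obtain a linear trajectory. Applying (15)–(17) to that trajectory gives

$$
\sum_{\text{active generators}}\frac{b_i\|\omega_i\|^2}{1-\alpha_i^2}\le\rho^2V_{k-1}(\tilde X)\le C\rho^{2k}R^2.
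$$

Finally, $\|\tilde\lambda_i\|\le\|\omega_i\|/(1-|\alpha_i|)$ and $\|x_i(\lambda_i)-x_i^*\|\le\|\tilde\lambda_i\|/\mu_i$. Every generator is active at time $k$ or $k-1$, so the theorem follows. ∎

## Appendix B
## Proof of Theorem 2

### A. Upper Bound

Let $\gamma=\gamma_*$. For a branch $T$ of the tree at $o$, put $m_T=\sum_{l\in T}b_l\sinh(2\gamma\delta_l)$. Moving $o$ into $T$ cannot decrease the sum in (10). Therefore

$$
m_T\le\sum_{T'\ne T}m_{T'}.\tag{18}
$$

If $o$ is interior to an edge, there are two branches and their values are equal. So (11) is unambiguous.

Let $\phi_i=\sinh(\gamma\delta_i)$. If $o$ is interior to an edge, reverse the sign of $\phi$ on one branch. For a node $i\ne o$, let $i^{\uparrow}$ be its neighbour in the direction of $o$. The addition formulas give

$$
\pm\frac{(M\phi)_i}{\sinh\gamma}=w_{ii^\uparrow}\cosh(\gamma(\delta_i-1))-\sum_{j\text{ child of }i}w_{ij}\cosh(\gamma(\delta_i+1))-b_i\sinh(\gamma\delta_i).
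$$

By (11), the first two terms sum to $b_i\sinh(2\gamma\delta_i)/(2\cosh(\gamma\delta_i))$. Hence $(M\phi)_i=0$ for every node $i\ne o$, and so $\phi^\top M\phi=0$.

By (1), each edge contributes $w_{ij}\sinh^2\gamma$ to this quadratic form. Consequently

$$
\sinh\gamma\sum_{\{i,j\}}w_{ij}=\sum_ib_i\phi_i^2=A.
$$

Now take any $z$, with $z_o=0$ if $o$ is a node. Using $(M\phi)_i=0$ to eliminate the diagonal of $M$ gives

$$
z^\top Mz=\cosh\gamma\sum_{\{i,j\}:\ i,j\ne o}w_{ij}\phi_i\phi_j\Big(\frac{z_i}{\phi_i}-\frac{z_j}{\phi_j}\Big)^2.
$$

If $o$ is a node, every coefficient is positive. If $o$ is interior to an edge, exactly one is negative. In both cases $M$ is positive semidefinite on a hyperplane, so it has at most one negative eigenvalue. Theorem 1 applies.

### B. A General Lower-Bound Lemma

A *wave pattern* with exponent $\gamma$ consists of integers $f_i$, a real number $t$, and orthonormal pairs $\xi_i,\xi_i'\in\mathbb R^3$. With $\varphi_i=\gamma(f_i-t)$, these must satisfy the following conditions.

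1. On every edge, $|f_i-f_j|\le1$, and either $\xi_i=\xi_j$ or $f_if_j=0$.
2. The vector $h=(\rho^{-t}\xi_i+\rho^t\xi_i')/\sqrt2$ does not depend on $i$.
3. With $\nu_i=(\rho^{-t}\xi_i-\rho^t\xi_i')/\sqrt2$,
$$
\sum_ib_i\sinh^2\varphi_i=A,\qquad\sum_ib_i\sinh(2\varphi_i)\,\nu_i=0.
$$

Let $J=\max_i|f_i|$. We work in the Hilbert space $\mathcal H=\mathbb R^3\otimes\ell^2$, where $\ell^2$ has orthonormal basis $e_j$, $j\ge-J$. Set $e_j=0$ for $j<-J$, and call $\mathbb R^3\otimes e_j$ *level $j$*. For $n\ge0$, define

$$
S_i^n=\mathrm{span}\big(\{\xi_i\otimes e_j:\ j\le n+f_i\}\cup\{\zeta\otimes e_j:\ \zeta\perp\xi_i,\ j\le n-f_i\}\big).
$$

When $f_i=0$, this space does not depend on $\xi_i$. Condition 1 therefore gives

$$
S_j^n\subseteq S_i^{n+1}\quad\text{for all neighbours }i,j.\tag{19}
$$

A *clock* for a $k$-round protocol is a family of nondecreasing sequences of nonnegative integers $\tau_i(0),\dots,\tau_i(k)$ with the following property. For neighbours $i,j$ and $n<k$, we have $S_j^{\tau_j(n)}\subseteq S_i^{\tau_i(n+1)}$, unless $j$ is required to be silent at time $n$. By (19), $\tau_i(n)=n$ is always a clock.

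*Lemma 1:* For every wave pattern there is $c>0$ with the following property. For every $\bar n\ge0$ and all large $m$, there is a random instance in dimension $m$ such that any protocol with a clock bounded by $\bar n$ has relative error at least $c\rho^{\bar n}$, with probability tending to one as $m\to\infty$. This holds for the price error and the dispatch error separately.

*Proof:* **A quadratic instance.** For $n\in\mathbb Z$, put

$$
\psi_{i,n}=\frac{\xi_i\otimes e_{n+f_i}-\xi_i'\otimes e_{n-f_i}}{\sqrt2},\qquad\lambda^\circ=h\otimes\sum_{j\ge-J}\rho^je_j.
$$

For fixed $i$, the vectors $\psi_{i,n}$ with $n\ge1$ are orthonormal. For $n\ge1$ they satisfy

$$
\psi_{i,n}\in S_i^n,\qquad\psi_{i,n}\perp S_i^{n-1},\qquad\langle\psi_{i,n},\lambda^\circ\rangle=-\rho^n\sinh\varphi_i.
$$

Define

$$
d_i=-b_i\sinh\varphi_i\sum_{n\le0}\rho^n\psi_{i,n},\qquad H_i^\circ(\lambda)=\frac{a_i}2\|\lambda\|^2+\frac{b_i}2\sum_{n\ge1}\langle\psi_{i,n},\lambda\rangle^2+\langle d_i,\lambda\rangle.
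$$

The sum defining $d_i$ has finitely many nonzero terms, and $d_i\in S_i^0$.

The level-$j$ component of $\sum_{n\in\mathbb Z}\rho^n\psi_{i,n}$ is $\rho^j(\sinh\varphi_i\,h+\cosh\varphi_i\,\nu_i)$. Hence the level-$j$ component of $\nabla H_i^\circ(\lambda^\circ)$ is $\rho^jh_i$, where

$$
h_i=(a_i-b_i\sinh^2\varphi_i)\,h-\tfrac12b_i\sinh(2\varphi_i)\,\nu_i.
$$

Condition 3 gives $\sum_ih_i=0$. So $\lambda^\circ$ is the optimal price, and $x_i^\circ=d_i-\nabla H_i^\circ(\lambda^\circ)$ is the optimal dispatch.

Since $A>0$, some node $i_0$ has $\varphi_{i_0}\ne0$. Then $h_{i_0}\ne0$, because $h$ and $\nu_{i_0}$ are linearly independent. Level $\bar n+J+1$ is orthogonal to $S_{i_0}^{\bar n}$. Thus, for some $c>0$ independent of $\bar n$,

$$
\mathrm{dist}(\lambda^\circ,S_{i_0}^{\bar n})\ge c\rho^{\bar n},\qquad\mathrm{dist}(x_{i_0}^\circ,S_{i_0}^{\bar n})\ge c\rho^{\bar n}.\tag{20}
$$

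**Truncation.** For $\eta>0$, define

$$
\mathcal C_i^n=\{\lambda:\ \|\lambda\|\le\|\lambda^\circ\|,\ |\langle\psi_{i,r},\lambda\rangle|\le\eta\text{ for }1\le r\le n\},
$$

$$
H_i^n(\lambda)=\frac{a_i}2\|\lambda\|^2+\frac{b_i}2\mathrm{dist}^2(\lambda,\mathcal C_i^n)+\langle d_i,\lambda\rangle.
$$

Half the squared distance to a closed convex set is convex with a 1-Lipschitz gradient. Each $H_i^n$ is therefore the local dual of a cost satisfying Assumption 2.

The projection of $\lambda^\circ$ onto $\mathcal C_i^T$ simply clips its coordinates along $\psi_{i,1},\dots,\psi_{i,T}$. Hence $\nabla H_i^T(\lambda^\circ)\to\nabla H_i^\circ(\lambda^\circ)$ as $T\to\infty$ and $\eta\to0$. The sum $\sum_iH_i^T$ is $A$-strongly convex and the gradients are uniformly Lipschitz. So the solution $(\lambda^*,x^*)$ of the instance $(H_i^T)_i$ tends to $(\lambda^\circ,x^\circ)$.

Fix $T\ge\bar n$ and $\eta$ so that (20) holds for $(\lambda^*,x_{i_0}^*)$ with $c/2$ in place of $c$, and so that $R$ is at most twice its limiting value. All the vectors defining this instance lie in the finite-dimensional space $\mathcal H_T$ of levels at most $T+J$. By uniqueness and symmetry, so does its solution.

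**Random embedding.** Let $O:\mathcal H_T\to\mathbb R^m$ be a uniformly random linear isometry. Define the functions $H_i^n$ on $\mathbb R^m$ by the same formulas, using $O\psi_{i,r}$ and $Od_i$. The random instance is $(H_i^T)_i$. Its solution consists of $O\lambda^*$ and the $Ox_i^*$.

Consider an *ideal run*, in which the calls of node $i$ at time $n$ are answered using $H_i^{\tau_i(n)}$. If necessary, extend the protocol to such answers in any way that respects its call budget and its required silences. By induction on $n$ and the clock property, everything node $i$ has seen by time $n$ is a function of the random bits and of the restriction of $O$ to $S_i^{\tau_i(n)}$.

Condition on these data. Let $\lambda$ be the point returned by one call at time $n$, and let $\bar\lambda$ be its projection onto $\mathcal C_i^{\tau_i(n)}$. Then $\bar\lambda$ is fixed and $\|\bar\lambda\|\le\|\lambda^\circ\|$. For $\tau_i(n)<r\le T$, the vector $O\psi_{i,r}$ is uniform on the unit sphere of $(OS_i^{\tau_i(n)})^\perp$. Chebyshev's inequality gives

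$$
\Pr\big(|\langle O\psi_{i,r},\bar\lambda\rangle|>\eta\big)\le\frac{\|\lambda^\circ\|^2}{\eta^2(m-\dim\mathcal H_T)}.
$$

There are at most $N(k+1)QT$ such events. So, with probability tending to one, every $\bar\lambda$ belongs to the corresponding $\mathcal C_i^T$.

In that case $H_i^T$ and $H_i^{\tau_i(n)}$ have the same value and gradient at $\lambda$. Since the solution of (5) is unique, every ideal answer equals the true answer. The ideal run then coincides with the true run.

**The error.** Let $z$ be $\lambda^*$ or $x_{i_0}^*$, and let $z^\perp$ be its component orthogonal to $S_{i_0}^{\bar n}$. Let $\hat z$ be the corresponding output of node $i_0$ in the ideal run. Condition on the random bits and on the restriction of $O$ to $S_{i_0}^{\bar n}$.

Then $\hat z-O(z-z^\perp)$ is fixed, while $Oz^\perp$ is uniform on a sphere whose dimension tends to infinity. If the first vector is nonzero, the cosine of the angle between them tends to zero in probability. Hence $\|\hat z-Oz\|\ge\|z^\perp\|/2$ with probability tending to one. Together with (20) and the bound on $R$, this proves the lemma. ∎

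### C. Lower Bound on a Tree

It remains to construct a wave pattern with exponent $\gamma_*$.

Suppose first that $o$ is interior to an edge. The signed distance from $o$ has the form $f_i-t$, with $f$ integer-valued and 1-Lipschitz. Use the same pair $\xi,\xi'$ at every node. Condition 3 follows from (10) and the equality case of (18).

Suppose next that $o$ is a node. Take $f_i=\delta_i$ and $t=0$. By (18), the numbers $m_T$ are the side lengths of a closed plane polygon, possibly degenerate. So there are unit vectors $\nu_T$ in a plane of $\mathbb R^3$ with $\sum_Tm_T\nu_T=0$. Let $h$ be a unit normal to this plane. For $i\in T$, put

$$
\xi_i=\frac{h+\nu_T}{\sqrt2},\qquad\xi_i'=\frac{h-\nu_T}{\sqrt2}.
$$

Give $o$ the pair of any branch. Different branches meet only at $o$, where $f_o=0$. All three conditions therefore hold.

Apply Lemma 1 with $\tau_i(n)=n$ and $\bar n=k$, and average over $O$. For every protocol, some fixed instance has expected relative error at least $c\,e^{-\gamma_*k}$. ∎

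## Appendix C
## Proof of Theorem 3

### A. Lower Bound

Minimizing over $t$ explicitly gives

$$
\Big(B+2\min_t\sum_ib_i\sinh^2(\gamma(f_i-t))\Big)^2=\sum_{i,j}b_ib_j\cosh\big(2\gamma(f_i-f_j)\big).\tag{21}
$$

The right side is convex in $f$. The maximum in (12) is therefore attained at a vertex of the polytope of 1-Lipschitz functions with $f_1=0$. At such a vertex, the edges with $|f_i-f_j|=1$ connect all nodes, since otherwise one component could be shifted in both directions. So $f$ is integer-valued.

The optimal $t$ satisfies $\sum_ib_i\sinh(2\varphi_i)=0$. With a common pair $\xi,\xi'$, we obtain a wave pattern with exponent $\gamma_{\mathcal G}$. Lemma 1 gives the bound.

### B. Upper Bound

Let every node $i$ also simulate a relay $i'$. Join generator $i$ to relay $j'$ whenever $j=i$ or $j$ is a neighbour of $i$. Call this bipartite graph $\hat{\mathcal G}$. Running Algorithm 1 on $\hat{\mathcal G}$ requires one vector per node and round on $\mathcal G$.

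Put $\Lambda=25\sqrt{\ln N}$ and $\gamma=\gamma_{\mathcal G}/(2\Lambda)$. By Theorem 1, it suffices to find $\gamma$-admissible weights on $\hat{\mathcal G}$. Suppose there are none.

**An embedding.** Apply the minimax theorem to $\mathrm{tr}(MZ)$. The weights range over the simplex $\sinh\gamma\sum w_{ij}=A$. The matrix $Z$ ranges over the positive semidefinite matrices of trace one with $Zb=0$, where $b=(b_i)$.

For each choice of weights, $M$ has at least two negative eigenvalues, so some $Z$ makes the trace negative. Hence a single $Z$ makes it negative for all weights. Write this $Z$ as the Gram matrix of vectors $z_i$. Then $\sum_ib_iz_i=0$, and on every edge of $\hat{\mathcal G}$,

$$
\|z_i\|^2+\|z_j\|^2-2\cosh\gamma\,\langle z_i,z_j\rangle<\frac{\sinh^2\gamma}A\sum_lb_l\|z_l\|^2.
$$

Every edge has a generator as an endpoint, so the sum on the right cannot be zero. After scaling, $\sum_lb_l\|z_l\|^2=A$ and

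$$
\|z_i\|^2+\|z_j\|^2-2\cosh\gamma\,\langle z_i,z_j\rangle\le\sinh^2\gamma.\tag{22}
$$

Let $\|\cdot\|_b$ and $\mathrm{sd}$ denote the $L^2$ norm and the standard deviation under the probabilities $b_i/B$. Put $\varepsilon=\sqrt{A/B}\le1$. Then $\mathrm{sd}(z)=\|z\|_b=\varepsilon$. We derive a contradiction by showing that $\mathrm{sd}(z)<\varepsilon$.

**Radial part.** Let $u_i=\operatorname{arsinh}\|z_i\|$. By (22), the Cauchy–Schwarz inequality and (1), we have $|u_i-u_j|\le\gamma$ on the edges of $\hat{\mathcal G}$. Neighbours in $\mathcal G$ are at distance two in $\hat{\mathcal G}$, so $\Lambda u/\gamma_{\mathcal G}$ is 1-Lipschitz on $\mathcal G$.

By (12), there is $t\ge0$ with $\|\sinh(\Lambda(u-t))\|_b\le\varepsilon$. Hence $\|\sinh(u-t)\|_b\le\varepsilon/\Lambda$. Since $|\sinh u-\sinh t|\le2\cosh t\,|\sinh(u-t)|$, we obtain

$$
\|\sinh u-\sinh t\|_b\le\frac{2\varepsilon\cosh t}\Lambda.\tag{23}
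$$

In particular, $\cosh t\le1+\sinh t\le2+2\cosh t/\Lambda$. Thus $\cosh t\le3$.

**Angular part.** Let $\bar z_i=\theta_iz_i$, with $0\le\theta_i\le1$, be the projection of $z_i$ onto the ball of radius $\sinh t$ about the origin. By (22) and $2(\cosh\gamma-1)\le\sinh^2\gamma$,

$$
2\big(\|z_i\|\|z_j\|-\langle z_i,z_j\rangle\big)\le\sinh^2\gamma\,\big(1+\|z_i\|\|z_j\|\big).
$$

On each edge of $\hat{\mathcal G}$, it follows that

$$
\begin{aligned}
\|\bar z_i-\bar z_j\|^2&=(\|\bar z_i\|-\|\bar z_j\|)^2+2\theta_i\theta_j\big(\|z_i\|\|z_j\|-\langle z_i,z_j\rangle\big)\\
&\le(\gamma^2+\sinh^2\gamma)\cosh^2t.
\end{aligned}
$$

For $\gamma\le1$ this gives $\|\bar z_i-\bar z_j\|\le2\gamma\cosh t$. For $\gamma>1$ the same bound follows from the radius of the ball. So $\bar z$ changes by at most $L=2\gamma_{\mathcal G}\cosh t/\Lambda$ along an edge of $\mathcal G$.

By (12), every real 1-Lipschitz function has standard deviation at most $\varepsilon/\gamma_{\mathcal G}$. Let $g$ be a standard Gaussian vector. The function $\langle g,\bar z_i\rangle$ has Lipschitz constant at most $L\max_{e\in\mathcal E}|g_e|$, where each $g_e$ is a standard normal variable. Since $\mathbb E\exp(g_e^2/4)=\sqrt2$, Jensen's inequality gives

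$$
\mathbb E\max_eg_e^2\le4\ln(\sqrt2|\mathcal E|)\le8\ln N.
$$

Averaging the variance of $\langle g,\bar z\rangle$ over $g$ yields $\mathrm{sd}(\bar z)\le L\sqrt{8\ln N}\,\varepsilon/\gamma_{\mathcal G}$.

The left side of (23) bounds $\|z-\bar z\|_b$. Therefore, for $N\ge2$,

$$
\varepsilon=\mathrm{sd}(z)\le\frac{3\varepsilon}\Lambda\big(2+2\sqrt{8\ln N}\big)<\varepsilon.
$$

This contradiction completes the proof. ∎

## Appendix D
## Proof of Theorem 4

### A. Analysis of Algorithm 2

**Schedule.** We have $n_iP\ge2\delta_i+1$. For $j\ge n_i$, node $i$ receives $\pi^{j-n_i}$ at time $(j-n_i)P+\delta_i\le jP-\delta_i-1$. So $z_i^j$ is available when it must be sent, and the sums from the children of $i$ arrive by that time as well. If the sending time is negative, all terms of the subtree sum are zero.

The upward and downward sending times of a node differ by an odd number, because $P$ is even. Each broadcast therefore contains one vector, and there are at most two per period.

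**Contraction.** Put $r_i=e^{-\beta n_i}$. By (3), $g_i(\lambda)=\frac{b_i}2(\cosh(\beta n_i)\lambda-q_i(\lambda))$. Thus

$$
\lambda+\frac{g_i(\lambda)}{p_i}=\frac{\lambda-r_iq_i(\lambda)}{r_i\sinh(\beta n_i)},\qquad\lambda-\frac{g_i(\lambda)}{p_i}=\frac{q_i(\lambda)-r_i\lambda}{\sinh(\beta n_i)}.
$$

So $\mathcal R_i$ is well defined and costs one oracle call. For increments $\Delta\lambda$ and $\Delta q$,

$$
\|\Delta\lambda-r_i\Delta q\|^2-\|\Delta q-r_i\Delta\lambda\|^2=(1-r_i^2)\big(\|\Delta\lambda\|^2-\|\Delta q\|^2\big)\ge0.
$$

Hence $\mathcal R_i$ is $r_i$-Lipschitz.

The recursion (9) has the fixed point $\pi=\lambda^*$, $z_i=\lambda^*-g_i(\lambda^*)/p_i$. Denote deviations from it by tildes. Reflection about the weighted mean preserves $\sum_ip_i\|\tilde z_i\|^2$. Therefore

$$
\sum_ip_ie^{2\beta(j+n_i)}\|\tilde z_i^{j+n_i}\|^2\le\sum_ip_ie^{2\beta j}\|\tilde z_i^j\|^2.
$$

It follows that $\sum_ip_i\sum_{l=j}^{j+n_i-1}e^{2\beta l}\|\tilde z_i^l\|^2$ is nonincreasing in $j$. Hence $\|\pi^j-\lambda^*\|\le Ce^{-\beta j}R$, and the exponent per round is at least $\beta/P$.

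**Comparison with $\gamma_*$.** Let $\delta_i^*$ be the distance from $i$ to the minimizer in (10). Then $\delta_i\le\delta_i^*+\frac12$. With $\theta=\gamma_P/\gamma_*$,

$$
\frac{\gamma_PPn_i}2\le\gamma_P\Big(\delta_i^*+\frac{P+1}2\Big)=\theta\gamma_*\delta_i^*+(1-\theta)\gamma_0.
$$

Convexity of $\sinh^2$ gives $\sum_ib_i\sinh^2(\gamma_PPn_i/2)\le A$. By (8), $\beta/P\ge\gamma_P$.

### B. Lower Bound on Broadcasts

Let $o$ be a centroid of the tree, so that every branch at $o$ has at most $N/2$ nodes. There is a union $U$ of branches with $N/4\le|U|\le N/2$. To find it, take one branch of size at least $N/4$ if there is one, and otherwise add branches until that size is reached.

Use the wave pattern with $f$ the indicator of $U$, a common pair $\xi,\xi'$, and the optimal $t$. Put $p=|U|/N$. By (21), its exponent $\gamma$ is determined by

$$
4p(1-p)\sinh^2\gamma=\sinh^2(2\gamma_0).
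$$

Since $4p(1-p)\ge3/4$, we have $\gamma\le4\gamma_0/\sqrt3$. In particular, $2\gamma\le5\gamma_0$.

Fix a set $\Pi\subseteq\{0,\dots,k-1\}$ with at most $K$ elements. Modify the protocol by forcing $o$ to be silent outside $\Pi$. Let $K(n)$ count the elements of $\Pi$ smaller than $n$, and set

$$
\tau_i(n)=\begin{cases}2K(n),&i\in U,\\2K(n)+1,&i\notin U.\end{cases}
$$

The spaces $S_i^n$ are the same for all nodes in $U$, and the same for all nodes outside $U$. Moreover, $o$ is the only node outside $U$ with a neighbour in $U$. By (19), $\tau$ is a clock for the modified protocol, and it is bounded by $2K+1$.

The random instance in Lemma 1 does not depend on $\Pi$, and there are finitely many sets $\Pi$. With probability tending to one, all the modified protocols therefore have relative error at least $c\,e^{-\gamma(2K+1)}$ simultaneously.

Every execution of the original protocol agrees with the modified protocol for its own set of broadcast times at $o$. The same bound thus holds for the original protocol, however its triggers are chosen. Averaging over the random instance proves the claim. ∎
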